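# System and Method for Removing Adaptivity from Compressed Sensing in an Arbitrary Norm, with a Sharp Cubic Exponent for Convex Symmetric Classes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal in $\mathbb R^n$ is to be reconstructed from exact random linear measurements, with success probability $2/3$ for each signal. Suppose that $m$ adaptively chosen measurements achieve a given error on a compact convex symmetric class, in any seminorm. It is shown that $O(m^3\log^7 n)$ measurements chosen in advance then achieve that error up to an absolute constant, and that the exponent 3 cannot be lowered.

For $k$-term recovery in any norm and any finite dictionary, a null space condition on a linear map into $\ell_1$ is shown to govern the number of measurements up to a polynomial. Consequently, a constant-factor adaptive $2k$-term scheme with $m$ measurements yields a constant-factor non-adaptive $k$-term scheme with $km^2$ measurements, up to logarithmic factors. This too is optimal for $k\le m$. The results count measurements and make no claim about running time.

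## References Cited

1. G. Cormode, S. Muthukrishnan, US Patent 7,584,396 B1 (2009); *Combinatorial algorithms for compressed sensing*, SIROCCO 2006.
2. A. Cohen, W. Dahmen, R. DeVore, *Compressed sensing and best k-term approximation*, J. AMS, 2009.
3. A. Backurs, P. Indyk, E. Price, I. Razenshteyn, D. Woodruff, *Nearly-optimal bounds for sparse recovery in generic norms*, arXiv:1504.01076.
4. P. Indyk, E. Price, D. Woodruff, *On the power of adaptivity in sparse recovery*, FOCS 2011.
5. E. Price, D. Woodruff, *(1+ε)-approximate sparse recovery*, FOCS 2011.
6. D. Krieg, E. Novak, M. Ullrich, *On the power of adaption and randomization*, arXiv:2406.07108.
7. R. Kunsch, E. Novak, M. Wnuk, arXiv:2308.01705; R. Kunsch, M. Wnuk, arXiv:2408.01098.
8. P. Kacham, D. Woodruff, *Lower bounds on adaptive sensing for matrix recovery*, NeurIPS 2023.
9. A. Andoni, R. Krauthgamer, I. Razenshteyn, *Sketching and embedding are equivalent for norms*, STOC 2015.
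10. A. Andoni, R. Krauthgamer, K. Onak, *Streaming algorithms via precision sampling*, FOCS 2011.
11. M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford, *Uniform sampling for matrix approximation*, ITCS 2015.
12. V. Braverman, R. Ostrovsky, *Recursive sketching for frequency moments*, 2010.
13. P. Indyk, A. Naor, *Nearest-neighbor-preserving embeddings*, ACM Trans. Algorithms, 2007.
14. Y. Yatracos, *Rates of convergence of minimum distance estimators and Kolmogorov's entropy*, Ann. Statist., 1985.
15. M. Talagrand, *Embedding subspaces of $L_1$ into $\ell_1^N$*, Proc. AMS, 1990; M. Cohen, R. Peng, arXiv:1412.0588, Theorem 1.1.
16. A. Garnaev, E. Gluskin, *The widths of a Euclidean ball*, Dokl. Akad. Nauk SSSR, 1984.
17. M. Charikar, K. Chen, M. Farach-Colton, *Finding frequent items in data streams*, ICALP 2002.

## BACKGROUND

Cormode and Muthukrishnan [1] divide Compressed Sensing into a linear transform, an encoding and a decoding. All measurement vectors are fixed before the signal is examined. They distinguish *instance-optimal* error, which is compared with the best $k$-term approximation of the given signal, from *class-optimal* error, which is the worst case over a class. Their construction treats orthonormal dictionaries and Euclidean error.

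This leaves open how general their architecture is. With another norm, dictionary or class, a sensor that chooses each measurement after seeing the earlier answers might be incomparably more efficient. For deterministic schemes on convex symmetric classes, adaptivity gains at most a factor of two in error. For randomized schemes it can gain more, as shown by Heinrich and by Kunsch, Novak and Wnuk (see [6, 7]). The question answered here is how many more measurements are needed to give adaptivity up, when factors of $\log n$ are affordable.

## SUMMARY OF THE RESULTS

A *scheme* draws a random seed, obtains at most $m\ge1$ inner products with a signal $x\in\mathbb R^n$, and outputs $\hat x$. In an *adaptive* scheme, each measurement vector may depend on earlier answers. In a *non-adaptive* scheme, it depends only on the seed. Every guarantee must hold with probability at least $2/3$ for each fixed signal.

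**Theorem 1 (class-optimal recovery).** Let $F=-F\subset\mathbb R^n$ be compact and convex, let $\|\cdot\|_Y$ be a seminorm, and let $\varepsilon>0$. If an adaptive scheme with $m$ measurements achieves $\|x-\hat x\|_Y\le\varepsilon$ on $F$, then a non-adaptive scheme with $O(m^3\log^7n)$ measurements achieves $\|x-\hat x\|_Y\le320\varepsilon$ on $F$.

Now fix a norm $\|\cdot\|$, and write $|\cdot|_p$ for the $\ell_p$ norm. For $C,D\ge1$, a matrix $T$ is a *$(C,D)$-transform* for a set $\Sigma$ if

$$|Tv|_1\le D\|v\|\quad\text{and}\quad \|u\|\le C\|u-v\|+|Tv|_1\qquad(u\in\Sigma-\Sigma,\ v\in\mathbb R^n).\tag{1}$$

A *dictionary* is any set of $N$ vectors. Let $\Sigma_k$ be the set of combinations of at most $k$ of them. A *$(k,K)$-scheme*, with $K\ge1$, achieves $\|x-\hat x\|\le K\operatorname{dist}(x,\Sigma_k)$ for each $x\in\mathbb R^n$.

**Theorem 2 (instance-optimal recovery).** For every norm, every dictionary and $1\le k\le N$:

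(a) An adaptive $(2k,K)$-scheme with $m$ measurements yields a $(3K+4,\,O(Km\log n))$-transform for $\Sigma_k$.

(b) A $(C,D)$-transform for $\Sigma_k$ yields a non-adaptive $(k,4C)$-scheme with $O(D^2k\log(2N/k)\log^4n)$ measurements and output in $\Sigma_k$.

Thus the scheme in (a) yields a non-adaptive $(k,28K)$-scheme with $O(K^2m^2k\log(2N/k)\log^6n)$ measurements.

**Theorem 3 (optimality).** Fix $K'\ge1$. For all sufficiently large $m$, the following exist in dimension $n\le m^{600}$, with implied constants depending on $K'$.

(a) A compact convex symmetric class and a seminorm for which $O(m\log^3m)$ adaptive measurements give error 12, while non-adaptive error $12K'$ requires $\Omega(m^3/\log m)$ measurements.

(b) For each $1\le k\le m$, a norm and a dictionary of coordinate vectors admitting an adaptive $(2k,241)$-scheme with $O(m\log^4m)$ measurements, while every non-adaptive $(k,K')$-scheme requires $\Omega(km^2/\log m)$.

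## DESCRIPTION OF THE DRAWING

FIG. 1 shows the non-adaptive scheme used in Theorems 1 and 2.

```
      +--> transform T (101) --> sampling matrices S (102) --+
 x ---+                                                      +--> decoding (104)
      +--> locating matrix G (103) --------------------------+

                              FIG. 1
```

## DETAILED DESCRIPTION

Throughout, $n\ge2$, logarithms are natural unless marked, and schemes are measurable. Three published results are used in addition to textbook facts.

- **(F1)** [15]. For every matrix $T$ with $n$ columns, some $T'$ with $O(n\log n)$ rows satisfies $|Tv|_1\le|T'v|_1\le2|Tv|_1$ for all $v$.
- **(F2)** [16]. For $b\ge1$ and $d\ge2$, some matrix with $d$ columns and $O(b\log d)$ rows satisfies $|v|_2\le|v|_1/\sqrt b$ on its kernel.
- **(F3)** [17, 1, 5]. For a fixed vector $v$ of length at most $n^2$, there are $O(b\log n)$ random measurements that give every entry within $\min(|v|_2/\sqrt b,\,|v|_1/b)$. They also give an approximation with at most twice the best $b$-term Euclidean error. The failure probability is at most $n^{-3}$.

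With the same failure probability, a Gaussian matrix with $O(\log n)$ rows preserves $|v|_2$ within 10 percent.

### Relation to prior analyses

The general bounds of [6] compare errors at comparable budgets and lose a factor of order $m$ in the error. They do not bound the budget needed to keep the error within a constant. A nearly quadratic gap in budget is known for matrix recovery [8]. Some dependence on $n$ is unavoidable in Theorem 2: for constant $k$ and Euclidean error, $O(\log\log n)$ adaptive measurements suffice [4], while $\Omega(\log n)$ non-adaptive ones are needed [5].

Deterministic instance optimality is characterized by the null space property [2]. Condition (1) is a counterpart for randomized schemes, in which the norm of $T$ replaces its rank.

In [3], recovery is obtained from a sketch that estimates the norm, and the necessity of such an assumption is left open. Theorem 2 supplies a condition that is necessary and sufficient, up to the stated polynomial and the change from $k$ to $2k$. It also turns distortion into measurements rather than error. An embedding into $\ell_1$ with distortion $D$ is a $(1,D)$-transform, so it gives approximation factor 4 in every dictionary. This applies to the planar Earth-Mover norm with $D=O(\log n)$ (see [3]).

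The closest precedent for Lemma 2 is [9], which derives embeddings from norm estimation by duality. A recovery scheme is not required to estimate norms, and a direct argument is given here. It uses the reciprocal-uniform weights of [10] and leave-one-out leverage scores as in [11], which reappear in Lemma 7. Lemma 3 is a version of the recursive sketch [12], Lemma 4 follows [13], and the decoder is a minimum distance estimator [14]. Doubling dimension is used as in [3], and Gaussian channel bounds as in [5]. The block norm in Theorem 3 resembles Heinrich's mixed-norm examples (see [6]).

### Defining the transform matrix 101

Fix a deterministic adaptive procedure and a positive definite matrix $\Gamma$. For a run whose measurement vectors span the space $A$, put

$$Q_\Gamma(v)=\max\{\langle a,v\rangle^2:\ a\in A,\ a^{\mathsf T}\Gamma a\le1\}.$$

Discard redundant measurements and orthonormalize the others, in order, with respect to $\Gamma$. This gives vectors $a_j$, each determined by the earlier answers, and $Q_\Gamma(v)=\sum_j\langle a_j,v\rangle^2$.

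Let $P_{v,\Gamma}$ be the law of the run on input $x\sim N(v,\Gamma)$. Given the past, the answer $\eta_j=\langle a_j,x\rangle$ has law $N(\langle a_j,v\rangle,1)$. Hence

$$\frac{dP_{v,\Gamma}}{dP_{0,\Gamma}}=\exp\Big(\sum_j\langle a_j,v\rangle\eta_j-\tfrac12Q_\Gamma(v)\Big).\tag{2}$$

The same formula holds for a run stopped according to its past.

**Lemma 1.** (a) For every event $E$ and every $\delta>0$,
$$P_{0,\Gamma}(E)-P_{v,\Gamma}(E)\le\delta/2+\delta^{-1}\,\mathbb E_{0,\Gamma}\sqrt{Q_\Gamma(v)}.$$

(b) For every vector $z$ and every $t>0$,
$$P_{0,\Gamma+t^2zz^{\mathsf T}}\big(Q_\Gamma(z)\ge t^{-2}\big)\ge2^{-1/2}P_{0,\Gamma}\big(Q_\Gamma(z)\ge t^{-2}\big).$$

*Proof.* (a) Stop just before any measurement that would make $Q_\Gamma(v)\ge\delta^2$. By (2), the two stopped laws have relative entropy at most $\delta^2/2$. By Pinsker's inequality their total variation distance is at most $\delta/2$. Markov's inequality bounds the probability of stopping under $P_{0,\Gamma}$ by the second term.

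(b) Stop just before any measurement that would make $Q_\Gamma(z)\ge t^{-2}$. The stopped run determines the event in question, and its own value $Q$ of $Q_\Gamma(z)$ satisfies $t^2Q<1$. The larger covariance is obtained by adding $tgz$ to the input, with $g$ standard normal. Average (2) over $g$, using symmetry and $\cosh\ge1$. The likelihood ratio is at least
$$\mathbb E_g e^{-t^2g^2Q/2}=(1+t^2Q)^{-1/2}\ge2^{-1/2}.\qquad∎$$

The next lemma extracts a single deterministic matrix from an adaptive scheme.

**Lemma 2.** Let $V\subset\mathbb R^n$, and consider an adaptive scheme with $m$ measurements. Suppose an event $E$, determined by the seed and the answers, has probability at least $2/3$ on input $e$ and at most $1/3$ on input $v+e$, whenever $\|e\|\le1$ and $v\in V$. Then some matrix $T$ satisfies
$$|Tz|_1\le O(m\log n)\|z\|\quad(z\in\mathbb R^n),\qquad |Tv|_1\ge1\quad(v\in V).$$

*Proof.* Put $\theta=n^{-3/2}$ and $R=100(1+\log(100/\theta))$. After rescaling the inputs and $V$ by $R$, the hypothesis holds for $\|e\|\le R$. It then suffices to prove the conclusion with $O(m)$ in place of $O(m\log n)$.

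*Duality.* Let $Z$ be a finite $1/2$-net of the unit sphere, let $V_0\subset V$ be finite and nonempty, and put $D=400m$. The claim is that some $T$ has $|Tz|_1<D$ on $Z$ and $|Tv|_1>1$ on $V_0$. Such a $T$ has operator norm at most $2D$. By (F1), at the cost of another factor 2, its number of rows can be fixed independently of $V_0$. Compactness then gives one matrix for all of $V$.

Suppose the claim fails. The lists of values of $|T\cdot|_1$ on $Z$ and $V_0$ form a convex cone, because matrices can be scaled and stacked. Separate this cone from the open convex set defined by the desired inequalities. This gives weights $\lambda_i,\mu_v\ge0$, not all zero, with $\sum\mu_v\ge D\sum\lambda_i$ and

$$\sum_{v\in V_0}\mu_v\,q(v)\le\sum_i\lambda_i\,q(z_i)\tag{3}$$

for every $q=|T\cdot|_1$, where $z_i\in Z$. Since $0\notin V$, the $\lambda_i$ are not all zero. Normalize so that $\sum\lambda_i=1$. By repeating points, assume $\lambda_i\le\theta^2$. Averaging over Gaussian functionals extends (3) to every seminorm $q=|B\cdot|_2$.

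*The noise.* Choose an Auerbach basis $b_1,\dots,b_n$. Its vectors have norm 1, and every vector in the unit ball has coordinates in $[-1,1]$. Let $u_i$ be independent and uniform on $(0,1)$. Set $t_i=\lambda_i/u_i$ if this is at least $\theta$, and $t_i=0$ otherwise. Thus $t_i$ has density $\lambda_i/t^2$ on $[\theta,\infty)$. With independent standard normals $g_j',g_i$, put

$$W=\frac1n\sum_jg_j'b_j+\sum_it_ig_iz_i.$$

Some $t_i$ exceeds 100 with probability at most $0.01$, and $\mathbb E\sum_it_i\mathbf 1_{t_i\le100}=\log(100/\theta)$. Therefore $\Pr(\|W\|>R)\le0.02$.

Given the $t_i$, the vector $W$ is Gaussian with covariance
$$\Gamma=n^{-2}\sum_jb_jb_j^{\mathsf T}+\sum_it_i^2z_iz_i^{\mathsf T}.$$
Run the scheme on $W$. On every run,

$$\sum_it_i^2Q_\Gamma(z_i)\le\sum_ja_j^{\mathsf T}\Gamma a_j\le m.\tag{4}$$

*Removing one term.* Put $\Gamma_i=\Gamma-t_i^2z_iz_i^{\mathsf T}$ and $Q_i=Q_{\Gamma_i}(z_i)$. The definition of $Q$ gives
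$$Q_\Gamma(z_i)=\frac{Q_i}{1+t_i^2Q_i}.$$
Also $Q_i\le\theta^{-2}$, since $\langle a,z_i\rangle^2\le n\sum_j\langle a,b_j\rangle^2\le n^3a^{\mathsf T}\Gamma_ia$.

Condition on the seed and on all $t_l$ with $l\ne i$, which fixes $\Gamma_i$. Let a superscript $t$ denote further conditioning on $t_i=t$. By Lemma 1(b),

$$\begin{aligned}\mathbb E\big[t_i^2Q_\Gamma(z_i)\big]&\ge\frac{\lambda_i}2\int_\theta^\infty P^t(Q_i\ge t^{-2})\,\frac{dt}{t^2}\\&\ge2^{-3/2}\lambda_i\int_0^{1/\theta}P^0(\sqrt{Q_i}\ge s)\,ds=2^{-3/2}\lambda_i\,\mathbb E^0\sqrt{Q_i}.\end{aligned}$$

Since $\Pr(t_i\ne0)=\lambda_i/\theta\le\theta$, one also has $\mathbb E\sqrt{Q_\Gamma(z_i)}\le\mathbb E^0\sqrt{Q_i}+1$. Remove the conditioning, sum over $i$, and use (4):

$$\sum_i\lambda_i\,\mathbb E\sqrt{Q_\Gamma(z_i)}\le2^{3/2}m+1\le4m.$$

*Contradiction.* Apply (3) to $q=\sqrt{Q_\Gamma}$ on each run and take expectations. Some $v\in V_0$ has $\mathbb E\sqrt{Q_\Gamma(v)}\le4m/D=0.01$. Apply Lemma 1(a) with $\delta=0.1$, conditionally on the seed and the $t_i$. The probability of $E$ on $W$ exceeds its probability on $v+W$ by at most $0.15$. By hypothesis the excess is at least $0.98/3-0.02>0.3$. ∎

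### The sampling matrix 102

**Lemma 3.** For $d\ge2$ and $0<\delta<1$, there are a random matrix $S$ with $O(\delta^{-2}\log^3d)$ rows and an estimate $\hat y$, computed from $Sy$ and the seed, with the following property. For each $y\in\mathbb R^d$ and $\varphi\in[-1,1]^d$,
$$\Pr\big(|\langle\varphi,\hat y-y\rangle|\le\delta|y|_1\big)\ge0.85.$$

*Proof.* Let $\ell=\lceil\log_2(20d)\rceil$, and take independent uniform sign vectors $\xi^0,\dots,\xi^{\ell-1}$. Set $y^0=y$. Obtain $y^{j+1}$ from $y^j$ by zeroing the coordinates where $\xi^j=+1$. With $\odot$ denoting the entrywise product,
$$y-2^\ell y^\ell=\sum_{j<\ell}2^j\,\xi^j\odot y^j.$$

Measure each $y^j$ with the matrix of (F2), taking $b=32000\ell/\delta^2$. Let $\tilde y^j$ be a vector of least $\ell_1$ norm consistent with those answers, with ties broken by least $\ell_2$ norm. Then $|\tilde y^j-y^j|_2\le2|y^j|_1/\sqrt b$. Output $\hat y=\sum_{j<\ell}2^j\xi^j\odot\tilde y^j$.

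With probability at least $0.95$, $y^\ell=0$. The error is then the sum of the martingale differences $2^j\langle\varphi,\xi^j\odot(\tilde y^j-y^j)\rangle$, whose conditional variances are at most $4(2^j|y^j|_1)^2/b$.

The nonnegative martingale $2^j|y^j|_1$ exceeds $20|y|_1$ at some time with probability at most $0.05$. The sum stopped at that time has variance at most $1600\ell|y|_1^2/b$. Chebyshev's inequality finishes the proof. ∎

Taking medians over $O(\log H)$ independent copies handles any $H\ge2$ fixed pairs $(y,\varphi)$ simultaneously, with probability $0.99$.

### The locating matrix 103

Say that a nonempty closed set $\Sigma$ has *dimension at most $\Delta$*, for an integer $\Delta\ge1$, if every ball of radius $r$ contains at most $2^\Delta$ points of $\Sigma$ with mutual distances above $r/2$. The part of $\Sigma$ in such a ball is then covered by $2^{j\Delta}$ balls of radius $2^{-j}r$ centered in $\Sigma$, for each $j\ge1$.

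**Lemma 4.** For such a set, $2\Delta$ non-adaptive measurements give $s_0\in\Sigma$ and $\rho\ge0$ such that, with probability at least $0.97$,
$$\sigma/P\le\rho\le P\sigma,\qquad\|x-s_0\|\le P\sigma.$$
Here $\sigma=\operatorname{dist}(x,\Sigma)$ and $P=O(n^2)$.

*Proof.* By John's theorem, choose coordinates with $\|z\|\le|z|_2\le\sqrt n\|z\|$. Let $G$ have $2\Delta$ rows and independent $N(0,1/(2\Delta))$ entries. Markov's inequality for its squared Frobenius norm shows that, with probability $0.99$, $|Gz|_2\le10n\|z\|$ for all $z$. For fixed $z\ne0$, the chi-square bound gives $\Pr(|Gz|_2\le\alpha\|z\|)\le(2\alpha)^{2\Delta}$.

Let $\beta$ be the largest power of $1/2$ with $25600n^2\beta\le0.01$, and fix $r>0$. For $j\ge0$, the shell $\{s\in\Sigma:2^jr\le\|x-s\|<2^{j+1}r\}$ contains a $2\beta r$-net of size at most $(2^{j+1}/\beta)^\Delta$. The probability that some net point has $|G(x-s)|_2\le40n\beta r$ is at most
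$$\sum_{j\ge0}(12800n^2\beta\,2^{-j})^\Delta\le0.01.$$
Outside these two failures,

$$|G(x-s)|_2\ge20n\beta r\quad\text{for all }s\in\Sigma\text{ with }\|x-s\|\ge r.\tag{5}$$

Put $\rho=\inf_{s\in\Sigma}|G(x-s)|_2$, and choose $s_0$ with $|G(x-s_0)|_2\le2\rho$ when one exists. Then $\rho\le10n\sigma$. If $\sigma>0$, apply (5) with $r=\sigma$ and with $r=2\sigma/\beta$ to obtain the other two inequalities. If $\sigma=0$, let $r\downarrow0$. With probability at least $0.98$, $x$ is the only point of $\Sigma$ with image $Gx$, so $s_0=x$. ∎

### The decoding procedure 104

**Proposition 5.** Suppose $\Sigma$ has dimension at most $\Delta$ and has a $(C,D)$-transform. Then $O(\Delta D^2\log^4n)$ non-adaptive measurements give $\hat s\in\Sigma$ with $\|x-\hat s\|\le4C\operatorname{dist}(x,\Sigma)$, with probability at least $0.95$.

*Proof.* By (F1), after doubling $D$, assume $T$ has $d=O(n\log n)$ rows. The seminorm
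$$p(w)=\inf_v\big(C\|w-v\|+|Tv|_1\big)$$
is bounded by both $C\|w\|$ and $|Tw|_1$. By (1), $p(u)\ge\|u\|$ on $\Sigma-\Sigma$. The Hahn–Banach theorem therefore gives, for each $u\in\Sigma-\Sigma$, a functional $f_u$ with
$$f_u(u)=\|u\|,\qquad|f_u(w)|\le C\|w\|,\qquad f_u(w)=\langle\varphi_u,Tw\rangle,\quad\varphi_u\in[-1,1]^d.$$

Measure $Gx$. Also measure $STx$ for $O(\Delta\log n)$ independent copies of $S$, with $\delta=1/(20D)$. Assume Lemma 4 succeeds, and output $s_0$ if $\rho=0$.

Otherwise the ball of radius $2P^2\rho$ about $s_0$ contains a point of $\Sigma$ nearest to $x$. Let $\mathcal N\subset\Sigma$ be a $\rho/(10P)$-net of the part of $\Sigma$ in this ball, with $\log|\mathcal N|=O(\Delta\log n)$. Some $s^*\in\mathcal N$ has $a:=\|x-s^*\|\le1.1\sigma$.

The net is independent of the copies of $S$, and the decoder can compute $ST(x-s)$ for every $s$. By Lemma 3, with probability $0.99$ it obtains numbers $\hat f(s,u)$ satisfying
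$$|\hat f(s,u)-f_u(x-s)|\le\|x-s\|/20\qquad(s\in\mathcal N,\ u\in\mathcal N-\mathcal N).$$

Output the $\hat s\in\mathcal N$ that minimizes $\max_u|\hat f(s,u)|$. Comparison with $s^*$ shows that this minimum is at most $(C+0.05)a$. For $u=\hat s-s^*$ and $b=\|x-\hat s\|$,
$$b-a\le\|u\|=f_u(x-s^*)-f_u(x-\hat s)\le Ca+(C+0.05)a+0.05b.$$
Hence $b\le1.1(2C+1.05)\sigma/0.95\le4C\sigma$. ∎

### The instance-optimal case

*Proof of Theorem 2.* (a) Put $C=3K+4$. Let $V$ consist of the vectors within distance 1 of some $u\in\Sigma_{2k}$ with $\|u\|=C$, and let $\|e\|\le1$. Success on $e$ implies $\|\hat x\|\le K+1$. Success on $v+e$ implies $\|\hat x-u\|\le2K+2$, so $\|\hat x\|\ge K+2$. Lemma 2 applies and gives a matrix $T$.

By homogeneity, for $u\in\Sigma_{2k}$ and any $v$, either $\|u-v\|\ge\|u\|/C$ or $|Tv|_1\ge\|u\|/C$. Since $\Sigma_k-\Sigma_k\subset\Sigma_{2k}$, the matrix $CT$ is the required transform.

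(b) The set $\Sigma_k$ is a union of $\binom Nk$ subspaces of dimension at most $k$. By a volume comparison, each has at most $9^k$ points with mutual distances above $r/2$ in a ball of radius $r$. Apply Proposition 5 with $\Delta=O(k\log(2N/k))$. ∎

### The class-optimal case

*Proof of Theorem 1.* Scale so that $\varepsilon=1$, and restrict the inputs to the span of $F$. Let $\|\cdot\|_F$ be the norm with unit ball $F$, and put
$$\|x\|=\max(\|x\|_Y,\ 10\|x\|_F).$$
Let $\Sigma$ be a maximal subset of $F$ with mutual distances above 20. Every $x\in F$ is within 20 of $\Sigma$. Every $u\in\Sigma-\Sigma$ has $\|u\|=\|u\|_Y$, because $10\|u\|_F\le20$.

*The transform.* Let $V=\{v:\|v\|_Y\ge5,\ \|v\|\le9\}$. For $\|e\|\le1$, both $e$ and $v+e$ lie in $F$. Lemma 2 applies with the event $\|\hat x\|_Y\le2$. If $0\ne u\in\Sigma-\Sigma$ and $\|u-v\|\le\|u\|/4$, then $20v/(3\|u\|)\in V$. Hence $7T$ is a $(4,O(m\log n))$-transform for $\Sigma$.

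*The dimension.* Let $s_1,\dots,s_H\in\Sigma$ lie in a ball of radius $r$, with mutual distances above $r/2$. Put $v_i=\min(8/r,1/5)(s_i-s_1)$. Then
$$\|v_i\|\le16,\qquad\|v_i\|_F\le2/5,\qquad\|v_i-v_l\|_Y>4\quad(i\ne l).$$
For $\|e\|\le1$, the input $v_i+e$ lies in $F$, and a successful run on it identifies $i$.

Take $i$ uniform, and let $e=(100n)^{-1}\sum_jg_jb_j$ for an Auerbach basis and independent standard normals. Then $\|e\|\le1$ with probability $0.99$. Orthonormalize the measurements with respect to the covariance of $e$. Given $i$ and the past, each answer is normal with variance 1 and mean at most $1600n^{3/2}$ in absolute value. The Gaussian channel bound limits its conditional information about $i$ to $O(\log n)$. Fano's inequality gives $\log H=O(m\log n)$.

Proposition 5 now applies with $\Delta,D=O(m\log n)$. It uses $O(m^3\log^7n)$ measurements and has error at most $4\cdot4\cdot20=320$. ∎

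### Optimality of the exponents

The example has a main vector disturbed by many noise sources, each with its own register. An adaptive scheme uses the registers to find the strong sources, and then measures orthogonally to them. The registers are slightly corrupted, which prevents a non-adaptive scheme from subtracting the noise.

Let $m$ be large and $1\le k\le m$. Put
$$h=m^{24},\qquad\nu=km^{80},\qquad J=\nu^7,\qquad n=Jh+\nu\le m^{600}.$$
Choose $\nu\times h$ matrices $U_1,\dots,U_J$ with entries $\pm\nu^{-1/2}$ such that:

- **(U1)** any two of the $Jh$ columns have inner product at most $\nu^{-1/3}$ in absolute value;
- **(U2)** for uniform $j$, every product of between one and four distinct entries of $\sqrt\nu\,U_j$ has mean at most $\nu^{-3}$ in absolute value.

Independent random signs have both properties with positive probability, by Hoeffding's inequality and a union bound.

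Write a signal as $x=(x_1,\dots,x_J;y)$, with registers $x_j\in\mathbb R^h$ and main vector $y\in\mathbb R^\nu$. Identify $s\in\mathbb R^\nu$ with $(0;s)$. Split $y$ into blocks $y_p$ of length $k$, and set $\|x\|_Y=\max_p|y_p|_2$. Let $B$ consist of all signals of the form
$$x_j=w_j+\xi_j,\qquad y=z+\frac m{\sqrt h}\sum_jU_jw_j,$$
where
$$\sum_j|w_j|_\infty\le1,\qquad\sum_j|\xi_j|_1\le h/m,\qquad|z|_2\le\sqrt m,\qquad\|z\|_Y\le1.$$

This is the unit ball of a norm $\|\cdot\|$. Any subset of the sources contributes at most $m\sqrt{h/\nu}$ to each entry of $y$, and thus at most 1 to each block norm. Consequently

$$\|x\|_Y\le2\|x\|\ \text{ for all }x,\qquad\|s\|\le2\|s\|_Y\ \text{ for }4k\text{-sparse }s\in\mathbb R^\nu.\tag{6}$$

The second inequality follows by taking $z$ proportional to $s$.

**Lemma 6.** Fix $L\ge1$. Suppose $x=e+s$, where $e\in B$, $s\in\mathbb R^\nu$ and $|s|_2\le L\sqrt m$. Suppose also that the blocks with $|s_p|_2\ge1$ contain at most $Lm$ nonzero entries of $s$ in total. Then $O(m\log^3m)$ adaptive measurements give $\hat y$ with $\|\hat y-s\|_Y\le10$, with probability at least $1-1/n$.

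*Proof. Finding the strong sources.* Put $\alpha_j=|x_j|_1/h$, so that $\sum\alpha_j\le2$. Let $c_j=\langle\gamma_j,x_j\rangle/h$, where all entries of the $\gamma_j$ are independent standard Cauchy variables. Then $c_j$ is $\alpha_j$ times a standard Cauchy variable. Truncation at $100J$ and Markov's inequality give $|c|_1=O(\log n)$ with probability $0.9$.

Apply (F3) to $c$ with $b=O(m\log n)$, so that on this event its entries are estimated within $1/(4m)$. List the $O(m\log n)$ largest estimates in absolute value. A source with $\alpha_j\ge1/m$ has $|c_j|\ge1/m$ with probability at least $1/2$, so it is listed with probability at least $1/3$. After $O(\log n)$ repetitions, the combined list $\Lambda$ contains all such sources except with probability $n^{-2}$, and $|\Lambda|\le m^2$.

For $j\notin\Lambda$ one has $|w_j|_1\le2h/m$. Hence $\sum_{j\notin\Lambda}|w_j|_2^2\le2h/m$, and (U1) gives
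$$\Big|\sum_{j\notin\Lambda}U_jw_j\Big|_2^2\le2h/m+\nu^{-1/3}h^2\le3h/m.$$
Let $y'$ be $y$ without the contributions of the listed sources. Then $|y'|_2\le(L+3)\sqrt m$ and $\|y'-s\|_Y\le2$.

*Removing them.* Let $\Pi$ project onto the orthogonal complement of the listed columns. Then $\Pi y=\Pi y'$, and this vector can be measured. By (U1), the Gram matrix of the listed columns is at least $\tfrac12I$. Unit vectors in their span therefore have entries at most $\sqrt{2m^2h/\nu}$ in absolute value. It follows that $\|\Pi y'-y'\|_Y\le1$, so
$$\|\Pi y-s\|_Y\le3,\qquad|\Pi y|_2\le(L+3)\sqrt m.$$

*Finding the large blocks.* Compress every block of $\Pi y$ with a Gaussian matrix having $O(\log n)$ rows. Apply (F3) to the concatenation with $b=O(m\log n)$. This estimates every block norm of $\Pi y$ within 10 percent plus $1/2$. Keep the blocks whose estimate is at least 5. Kept blocks have $|s_p|_2\ge1$. The others have $|s_p|_2\le10$, and for them set $\hat y_p=0$.

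*Reading them.* In each kept block, $|y_p-s_p|_2\le2$. For $b=1,2,4,\dots$, compute an approximation $\hat y_p$ by (F3), and estimate $|y_p-\hat y_p|_2$ with fresh Gaussian measurements. Stop when the estimate is at most 5. This happens by the time $b$ reaches the sparsity of $s_p$, and then $|\hat y_p-s_p|_2\le5/0.9+2<10$. This stage costs $O(Lm\log n)$ in total.

The failure probabilities sum to at most $1/n$. The procedure is aborted if it exceeds its budget. ∎

**Lemma 7.** Fix $L\ge1$. Suppose a non-adaptive scheme with $M$ measurements achieves $\|\hat x-s\|_Y\le L/4$ on each input $e+s$ with $e\in B$ and $s$ supported in one block, $|s|_2=L$. Then $M=\Omega(km^2/(L^2\log m))$.

*Proof.* Assume $M\le m^3$, as otherwise there is nothing to prove.

*The input.* Choose the block of $s$ uniformly, and give it independent uniform entries $\pm L/\sqrt k$. Then $\mathbb E\,ss^{\mathsf T}=(L^2/\nu)I$.

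Independently choose a uniform source $j$, a uniform set $R\subset[h]$ of size $t=\lfloor\sqrt h/(100m)\rfloor$, and standard Gaussian vectors $g,g'\in\mathbb R^h$. Put $\tau=1/(3\sqrt{\log h})$. Define $e$ by
$$w_j=\tau g,\qquad\xi_j=\tau\sqrt h\,g'_R,$$
with $z$ and all other $w_l,\xi_l$ zero. A set subscript means restriction to those coordinates. Then $e\in B$ with probability at least $0.98$.

Fix the seed. Let $A_j$ and $A_0$ be the parts of the measurement matrix acting on register $j$ and on the main vector. Give the decoder $j$, $R$ and the two separate observations
$$O_1=A_j(g+\sqrt h\,g'_R),\qquad O_2=A_0\Big(s+\frac{m\tau}{\sqrt h}U_jg\Big).$$
One may now assume that $A_0$ has at most $M$ rows and that they are orthonormal.

*What the register reveals.* Let $H$ be the set of indices $i$ for which some $b$ in the row space of $A_j$ has $b_i^2>|b_R|_2^2$.

In any set of $t+1$ indices, at most $2M$ have this property relative to the other $t$. Indeed, each corresponds to a diagonal entry above $1/2$ in the orthogonal projection onto the restricted row space, whose trace is at most $M$. Exchangeability gives $\mathbb E|H|\le2Mh/t$. So $|H|=O(Mm\sqrt h)$ with probability $0.99$.

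Give the decoder $g_H$ as well. Every $b$ in the row space satisfies $|b_{H^c}|_2^2\le h|b_R|_2^2$. Gaussian regression therefore gives, for every $c\in\mathbb R^h$,

$$\operatorname{Var}\big(\langle c,g\rangle\mid O_1,g_H\big)=\min_b\big(|(c-b)_{H^c}|_2^2+h|b_R|_2^2\big)\ge\tfrac12|c_{H^c}|_2^2.\tag{7}$$

*The remaining noise.* Let $\zeta_1,\dots,\zeta_h$ be the columns of $\sqrt\nu A_0U_j$. If $U_j$ had independent signs, both
$$\sum_i|\zeta_i|_2^4\qquad\text{and}\qquad\Big\|\sum_i\zeta_i\zeta_i^{\mathsf T}-hI\Big\|_{\rm Frob}^2$$
would have expectation at most $3hM^2$. Each is a polynomial of degree four in the signs, with absolute coefficient sum at most $4M^2h^2\nu^2$. By (U2), their averages over $j$ are at most $4hM^2$. With probability $0.98$, both are at most $400hM^2$. Cauchy–Schwarz then gives
$$\sum_{i\notin H}\zeta_i\zeta_i^{\mathsf T}\succeq\big(h-20M\sqrt h-20M\sqrt{h|H|}\big)I\succeq\tfrac h2I,$$
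because the subtracted terms are $O(m^{23})$.

Call the triple (seed, $j$, $R$) good if this matrix inequality holds. This event is independent of $s$ and has probability at least $0.97$. For a good triple, (7) shows that the noise in $O_2$, given $O_1$ and $g_H$, is Gaussian with covariance at least $m^2\tau^2I/(4\nu)$. The pair $(O_1,g_H)$ is independent of $s$, and $\mathbb E|A_0s|_2^2\le ML^2/\nu$. Hence the decoder's total information about $s$ is at most

$$2ML^2/(m^2\tau^2).\tag{8}$$

*The information required.* Since $\tfrac23\cdot0.98-0.03>\tfrac12$, some good triple has conditional success probability at least $1/2$. Two possible signals in a $\|\cdot\|_Y$-ball of radius $L/4$ share their block and differ in at most $k/16$ signs. Each such ball therefore has probability at most $(k/\nu)2^{-k/2}$. By Fano's inequality the information is at least
$$\tfrac12\log(2^{k/2}\nu/k)-\log2\ge k/6.$$
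Comparison with (8) proves the lemma. ∎

*Proof of Theorem 3.* (a) Take $k=m$, $L=4(12K'+2)$ and
$$F=B+\Big\{s\in\mathbb R^\nu:\sum_p|s_p|_2\le L\Big\}.$$
At most $L$ blocks of such an $s$ have norm at least 1. Lemma 6 and (6) give adaptive error 12. A non-adaptive scheme with error $12K'$ finds $s$ within $L/4$, so Lemma 7 applies.

(b) Let the dictionary be the coordinate vectors of the main part. By (6), a $(k,K')$-scheme satisfies the hypothesis of Lemma 7 with $L=8(K'+1)$. This proves the lower bound.

For the adaptive scheme, let $s^*\in\Sigma_{2k}$ be nearest to $x$, at distance $\sigma$. Apply Lemma 4 to $\Sigma_{2k}$, and output $s_0$ if $\rho=0$. Otherwise start with $\hat s=s_0$ and $r=P^2\rho$. Repeat the following until $r<\rho/P$.

1. Apply Lemma 6 with $L=80$ to $(x-\hat s)/r$, obtaining $\hat y$.
2. Replace $\hat s$ by any $s'\in\Sigma_{2k}$ with $\|s'-\hat s\|_Y\le40r$ and $\|s'-\hat s-r\hat y\|_Y\le10r$, if one exists.
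3. Halve $r$.

Initially $\|\hat s-s^*\|_Y\le40r$. While this holds and $r\ge\sigma$, Lemma 6 applies with $e=(x-s^*)/r$ and $s=(s^*-\hat s)/r$. Then $s^*$ is eligible in step 2, and every eligible point is within $20r$ of it. So the inequality persists after halving.

When $r$ first falls below $\sigma$, one has $\|\hat s-s^*\|_Y\le40\sigma$. All later moves total at most $80\sigma$. By (6), the output satisfies $\|x-\hat s\|\le241\sigma$. There are $O(\log n)$ rounds, giving $O(m\log^4m)$ measurements and success probability above $2/3$. ∎

## What is claimed is:

1. On every compact convex symmetric class in $\mathbb R^n$ and for every error seminorm, $m$ adaptive random linear measurements can be replaced by $O(m^3\log^7n)$ non-adaptive ones, with a constant-factor loss in error (Theorem 1).

2. The exponent 3 in claim 1 cannot be lowered, whatever constant loss in error and fixed power of $\log n$ are allowed (Theorem 3(a)).

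3. For every norm and finite dictionary, a transform satisfying (1) is necessary for adaptive $2k$-term recovery and sufficient for non-adaptive $k$-term recovery, with the parameters of Theorem 2.

4. The resulting cost $km^2$ at constant approximation factor is optimal up to logarithmic factors for $1\le k\le m$ (Theorem 3(b)).
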